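\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\ks}{\textsc{KemenyScore}}
\newcommand{\ds}{\textsc{DodgsonScore}}
\newcommand{\alg}{\textnormal{Alg}}
\newcommand{\kt}{\mathrm{KT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
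\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Hardness Below the Noise:\\ A Tight Semi-Random Threshold for the Kemeny Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an adversary writes $n$ rankings of $m$ alternatives, and that each ranking is kept with probability $\delta$ and otherwise replaced by a uniformly random one. Xia and Zheng proved that deciding the Kemeny score remains hard in this model for inverse-polynomial $\delta$. Their reduction uses enough voters for the adversary's bias to dominate the noise, namely $\Theta(m^{15})$ when $\delta=1/m$.

We determine how far this result extends, for algorithms that may give up but never err, and a target score that is fixed before the noise is drawn. For polynomially bounded $n\ge m^{1/2+\eps}$, the threshold is $\delta^2n\sqrt m=1$. A polynomial factor above it, no polynomial-time algorithm answers with constant probability unless NP $=$ ZPP. A polynomial factor below it, a polynomial-time algorithm answers with probability $1-o(1)$. For $\delta=1/m$ the threshold is $n=m^{3/2}$, so hardness persists when the adversary moves each pairwise margin by a vanishing fraction of its standard deviation. In a range below the threshold we also determine the exponent of the best failure probability.
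\end{abstract}

\section{Introduction}
The Kemeny rule selects a ranking that has the fewest pairwise disagreements with the votes. Deciding whether this number is at most a target $t$, the problem \ks{}, is NP-complete~\cite{BTT}. Hard instances are carefully balanced, and it is natural to ask how much randomness in the votes they can withstand.

Xia and Zheng~\cite{XZ22} studied this question under \emph{$\alpha$-Impartial Culture} ($\alpha$-IC). An adversary writes $n$ rankings of $m$ alternatives, and each one is replaced by a uniformly random ranking with probability $\alpha=1-\delta$. They proved that \ks{} is hard for $\delta\ge m^{-d}$ and any constant $d$, unless NP $=$ ZPP. They also conjectured that it remains hard in the average case, where $\delta=0$.

Their reduction takes $n=\Theta(m^{13+2d})$. The adversary shifts a pairwise margin by up to about $\delta n$, the noise shifts it by about $\sqrt n$, and $n$ is chosen so that the noise is an error term. A reduction of this kind needs $\delta^2n\gg1$. This leaves the following question:
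\begin{center}
\emph{How weak can the adversary be, relative to the noise, before \ks{} becomes easy?}
\end{center}

\paragraph{\bf Our contributions.}
As in~\cite{XZ22}, an algorithm may return ``Failure'' but may not give a wrong answer. As in the reductions of~\cite{XZ22}, the target $t$ does not depend on the noise. We show that the answer is governed by
\[
\Phi=\delta^2n\sqrt m .
\]
Our main result is a lower bound (Theorem~\ref{thm:hard}). Let $n$ and $\delta$ be efficiently computable functions of $m$, with $n$ polynomially bounded, $\delta n\ge m^{\eps}$ and $\delta^2n\ge m^{-2/3+\eps}$. Then, unless NP $=$ ZPP, no polynomial-time algorithm has failure probability at most
\[
\min\{1-\eps,\ m^{-\eps}\Phi\}.
\]
We match this with a polynomial-time algorithm (Theorem~\ref{thm:easy}) whose failure probability is, up to factors polylogarithmic in $m$, at most
\[
\Phi+\sqrt m/n+m^{-1/6}.
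\]
The first term dominates the other two exactly when $\delta n\ge1$ and $\delta^2n\ge m^{-2/3}$. So the exponent in the lower bound is optimal throughout its range.

Consider $\delta=1/m$, the model in which Xia and Zheng separate Kemeny from Dodgson. Let $n=\lceil m^x\rceil$ for a rational $x$, and assume NP $\ne$ ZPP.
\begin{itemize}
\item For $x>3/2$, no efficient algorithm answers with constant probability. Near $x=3/2$ the adversary's bias is about $m^{1/2}$, against noise of about $m^{3/4}$.
\item For $1/2<x<3/2$, an efficient algorithm answers with probability $1-o(1)$.
\item For $4/3<x<3/2$, the best failure probability is $m^{x-3/2}$, up to an arbitrarily small power of $m$. In particular, the failure probability $1/m$ required in~\cite{XZ22} is unattainable for every $x>4/3$.
\end{itemize}
Hence their separation holds at every efficiently computable polynomial electorate size $n=\Omega(m^2\log^2m)$, which is the range they give for their \ds{} algorithm.

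Theorem~\ref{thm:easy} also applies to $\delta=0$. Under Impartial Culture with $n\ge m^{1/2+\eps}$, it decides \ks{} with probability $1-o(1)$ for every target fixed in advance. The conjectured average-case hardness is therefore false in this high-probability sense. We do not settle it for failure probability $1/m$, or for a target that depends on the profile.

\subsection{Related Works and Discussions}
\paragraph{\bf Smoothed and semi-random analysis.}
Smoothed analysis is due to Spielman and Teng~\cite{ST}. It was brought to social choice by Baumeister, Hogrebe and Rothe~\cite{BHR} and by Xia~\cite{Xia}. The closest results to ours are~\cite{XZ22} and its predecessor~\cite{XZ21}, which proves that finding a Kemeny ranking is hard using $\Theta(m^{11+2d})$ voters. Those results cover many models, while we treat only $\alpha$-IC. We know of no earlier NP-hardness result in the regime $\delta^2n=o(1)$. For the Dodgson rule, algorithms that usually answer under Impartial Culture and know when they are right appear in~\cite{HH}.

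\paragraph{\bf Complexity of Kemeny aggregation.}
In the worst case, \ks{} is hard for four voters~\cite{DKNS} and even for three~\cite{Peters,Madarasi}. It has a polynomial-time approximation scheme~\cite{KS}, but a constant relative error is too coarse here. Algorithms for tournaments with a planted ranking and independent edges are given in~\cite{BM,KSY}.

The reductions for feedback arc set in tournaments~\cite{ACN,Alon} replace each vertex by many copies, so that random or quasi-random edges average out. We also use copies, but the noise created by random \emph{rankings} does not average out. It gives each alternative a random Borda score, and these scores scatter the copies of a vertex along the whole Kemeny ranking. A weak adversary can only rearrange alternatives whose scores are close. Our main new ingredient is a gadget that forces a near-optimal ranking to be roughly periodic, with an ordering of the hard instance inside each period.

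The other tools are classical. We split the margins into a Borda part and a remainder, following Young~\cite{Young} and Zwicker~\cite{Zwicker}, in the probabilistic form due to Hoeffding~\cite{Hoeffding}. We realize prescribed margins by McGarvey's construction~\cite{McGarvey}. We also cut a linear order into dyadic rectangles, as in~\cite{Alon}.

\section{Model and Preliminaries}\label{sec:model}
\paragraph{\bf Basics of voting.}
A profile $P$ consists of $n$ rankings of $m\ge3$ alternatives. Let $\kt(P,R)$ be the total number of pairwise disagreements between a ranking $R$ and the votes. In \ks{} we are given $P$ and an integer $t$, and we ask whether $\min_R\kt(P,R)\le t$.

The \emph{margin} $X_{ab}$ is the number of votes with $a\succ b$ minus the number with $b\succ a$. For an antisymmetric matrix $Y$, define
\[
\val_Y(R)=\sum_{a\succ_Rb}Y_{ab},\qquad \opt(Y)=\max_R\val_Y(R).
\]
Then $2\,\kt(P,R)=n\binom m2-\val_X(R)$. So $(P,t)$ is a YES instance if and only if
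\[
\opt(X)\ge t^*,\qquad\text{where } t^*:=n\tbinom m2-2t .
\]
We write $\|Y\|$ for the spectral norm, $\|Y\|_\infty$ for the largest absolute entry, and $Y_{I,I'}$ for a submatrix. The notation $\tO$ hides factors polylogarithmic in $m$.

\paragraph{\bf Semi-random complexity analysis.}
\begin{definition}[\bf $\alpha$-Impartial Culture~\cite{XZ22}]
Let $\delta=1-\alpha\in[0,1]$. The adversary chooses rankings $R_1,\dots,R_n$. Independently for each $i$, vote $i$ is $R_i$ with probability $\delta$, and is drawn uniformly at random otherwise.
\end{definition}

\begin{definition}[\bf Failure probability]
An algorithm for \ks{} is \emph{errorless} if it always returns either the correct answer or ``Failure''. Its \emph{failure probability} at $(m,n,\delta)$ is the maximum, over $R_1,\dots,R_n$ and $t$, of the probability that it returns ``Failure'' on $(P,t)$, where $P$ is drawn from $(1-\delta)$-IC.
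\end{definition}
The problem \textsc{Semi-Random}-\ks{} of~\cite{XZ22} asks for failure probability at most $1/m$.

\paragraph{\bf Ranking by scores.}
For $y\in\mathbb R^m$, let $(\nabla y)_{ab}=y_a-y_b$. Let $R_y$ rank the alternatives by decreasing $y_a$, with ties broken by index. A pair is \emph{inverted} in $R$ if $R$ and $R_y$ order it differently. Put
\[
\loss_y(R)=\val_{\nabla y}(R_y)-\val_{\nabla y}(R)=2\sum_{\{a,b\}\text{ inverted}}|y_a-y_b| .
\]
Given $h>0$, form the \emph{blocks} $I_p=\{a:ph\le y_a<(p+1)h\}$ for $p\in\mathbb Z$. Let $r$ be the number of nonempty blocks, let $\beta=\lceil\max_{p,p'}\|Y_{I_p,I_{p'}}\|\rceil$, and let $\ell=\lceil\log_2m\rceil^2$. Define
\[
\err(Y,y,h)=4\ell\beta m+\ell^3r\beta^2/h .
\]
For rational data this number is computable in polynomial time. It limits how much $Y$ can reward a departure from $R_y$.

\begin{lemma}\label{lem:cert}
For every antisymmetric $Y$, all $y$, $h$ and $R$, and every $\eta\in(0,1]$,
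\[
|\val_Y(R)-\val_Y(R_y)|\le\eta\,\loss_y(R)+\err(Y,y,h)/\eta .
\]
\end{lemma}

\paragraph{\bf The uniformly random votes.}
Suppose that $N$ votes are independent and uniform, and that the other $n-N$ are fixed, with margin matrix $G$. We generate uniform vote $i$ by drawing independent uniform numbers $u_{ia}\in[0,1]$ and sorting them in decreasing order. Set
\[
s_a=\sum_{i=1}^N(2u_{ia}-1),\qquad W_{ab}=\sum_{i=1}^N\psi(u_{ia},u_{ib}),\qquad \psi(x,x')=\sgn(x-x')-2(x-x').
\]
Then
\begin{equation}\label{eq:decomp}
X=\nabla s+W+G .
\end{equation}
We have $|\psi|\le1$, and $\psi$ has mean zero in either argument when the other is fixed. The scores $s_a$ are independent, with the symmetric log-concave density $f_N(x)=\frac1{2\pi}\int(\frac{\sin\omega}{\omega})^N\cos(\omega x)\,d\omega$. For $N\ge4$, Laplace's method gives the standard estimates
\begin{equation}\label{eq:density}
f_N\le f_N(0)=\frac{c_0}{\sqrt N}\bigl(1+O(N^{-1})\bigr),\qquad |f_N'|=O(N^{-1}),\qquad |f_N''|=O(N^{-3/2}),
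\end{equation}
where $c_0=\sqrt{3/(2\pi)}<0.7$. In the next two lemmas, $N\ge n/2$ and $N$ exceeds a suitable absolute constant.

\begin{lemma}\label{lem:typical}
Let $m^{-1/3}+n^{-1/2}\le\zeta\le3$ and $h=\lceil\zeta\sqrt n\rceil$. With probability $1-O(1/m)$, the following holds for all $\Lambda\ge1$, all $y$ and all antisymmetric $Y$. If $\|\nabla y-\nabla s\|_\infty\le\Lambda h$ and $\|Y-W\|_\infty\le\Lambda h$, then $\err(Y,y,h)=\tO(\Lambda^5\zeta^2m^2\sqrt n)$.
\end{lemma}

\begin{lemma}\label{lem:fluct}
Write $\val_X(R_s)=U+U'$, where $U=\val_{\nabla s+W}(R_s)$ and $U'=\val_G(R_s)$.
\begin{enumerate}
\item[(a)] $\E U'=0$, $\Var U'\le m^3(n-N)^2$, and $\Var U\le m^3N$.
\item[(b)] $\E U=\binom m2\bigl(c_1\sqrt N+O(N^{-1/2})\bigr)$ for an absolute constant $c_1$.
\item[(c)] $U$ lies in any given interval of length $D$ with probability $O\bigl(D/(m^{3/2}\sqrt n)+m^{-1/2}\bigr)$.
\end{enumerate}
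\end{lemma}
Lemmas~\ref{lem:cert}--\ref{lem:fluct} are proved in Appendices~\ref{app:cert}--\ref{app:fluct}.

\section{Semi-Random Hardness of \ks{} Below the Noise}\label{sec:hard}

\begin{theorem}[\bf Semi-random hardness of \ks{}]\label{thm:hard}
Fix $\eps\in(0,1)$. Let $n=n(m)$ be a polynomially bounded integer and $\delta=\delta(m)\in(0,1]$ a rational number, both computable in time polynomial in $m$. Suppose that
\[
\delta n\ge m^\eps\qquad\text{and}\qquad\delta^2n\ge m^{-2/3+\eps}
\]
for all large $m$. Unless {\sc NP} $=$ {\sc ZPP}, no polynomial-time errorless algorithm for \ks{} has failure probability at most $\min\{1-\eps,\ m^{-\eps}\delta^2n\sqrt m\}$ at $(m,n,\delta)$ for all large $m$.
\end{theorem}

\begin{proof}
\noindent{\bf Overview of the proof.}
We reduce from the following problem: given an antisymmetric $H\in\{0,\pm1\}^{k\times k}$ and an integer $0\le q\le k^2$, decide whether $\opt(H)\ge q$. If $H$ encodes a digraph without loops or $2$-cycles, then $\opt(H)$ is the number of arcs minus twice the size of a minimum feedback arc set. Subdividing arcs removes short cycles, so the problem is NP-complete~\cite{Karp}. By adding isolated vertices we may assume that $k$ is large. Asymptotic notation in this section refers to $k\to\infty$ and is uniform in $(H,q)$. We may also assume $\eps\le1/2$.

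Let \alg{} be an algorithm with the stated guarantee. In Step~1 we encode $H$ in a continuous problem, which describes the ranking of alternatives with evenly spread scores. In Step~2 we construct the votes. In Step~3 we show that $\opt(X)$ determines $\opt(H)$ whenever the sample passes three tests. In Step~4 we show that a few fixed targets suffice to read off the answer, and obtain a ZPP algorithm.

\paragraph{\bf Step 1. Construct the gadget.}
There are $k+3$ \emph{types}. The \emph{heavy} types $\sA,\sB,\sC$ have weights $\rho_\sA=\rho_\sB=\rho_\sC=1$. Each \emph{light} type $v\in[k]$ has weight $\rho_v=\rho:=k^{-12}$. Define an antisymmetric matrix $Q$ on the types by setting, for $u,v\in[k]$,
\[
Q_{\sA\sB}=Q_{\sB\sC}=1,\quad Q_{\sA\sC}=\tfrac{k\rho}2,\quad Q_{v\sA}=1,\quad Q_{v\sB}=\tfrac12,\quad Q_{v\sC}=0,\quad Q_{uv}=k^3H_{uv}.
\]
Let $T=k^{31}$. A \emph{staircase} is a path $\gamma$ from $(0,\dots,0)$ to $(T,\dots,T)$, with one coordinate per type, made of finitely many pieces on each of which a single coordinate increases. One should imagine reading a ranking from the top, with $\gamma_v$ recording how much of type $v$ has been read. For types $u\ne v$, define the path integrals
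\[
a_{uv}=\int(\gamma_u-\gamma_v)\,d\gamma_v,\qquad c_{uv}=\int(\gamma_u-\gamma_v)^2\,d\gamma_v .
\]
Since $\gamma_u-\gamma_v$ vanishes at both ends of the path, $d\gamma_v$ may be replaced by $d\gamma_u$ in either integral. Thus $a_{vu}=-a_{uv}$ and $c_{vu}=c_{uv}$. Put
\[
\Gamma(\gamma)=\sum_{\{u,v\}}\rho_u\rho_v\,(2Q_{uv}a_{uv}-c_{uv}),\qquad g=1+k^{-11}+k^{-21}\opt(H),
\]
where the sum is over unordered pairs of distinct types. The next lemma is the core of the reduction. We prove it in Section~\ref{sec:gadget}.

\begin{lemma}\label{lem:gadget}
Every staircase satisfies $\Gamma(\gamma)\le T(g+O(k^{-22}))$. Some staircase with integer corners satisfies $\Gamma(\gamma)\ge T(g-O(k^{-22}))$.
\end{lemma}

When alternatives have types, let $\widehat Q_{ab}$ be the entry of $Q$ for the types of $a$ and $b$. Let $\theta=k^{-84}$, and call the intervals $[j\theta,(j+1)\theta)$, $j\in\mathbb Z$, \emph{cells}. Appendix~\ref{app:window} derives the following finite form of Lemma~\ref{lem:gadget}.

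\begin{lemma}\label{lem:window}
Consider alternatives with types and with positions $z_a\in[0,T)$, and let $Z_{ab}=z_b-z_a+\widehat Q_{ab}$. Let $0\le\varphi\le\bar\varphi$. Suppose that, for every type $v$ and every cell in $[0,T)$, the number of alternatives of type $v$ in the cell is within $\theta^2\rho_v\bar\varphi$ of $\theta\rho_v\varphi$. Then
\[
\opt(Z)-\val_Z(R_{-z})=\varphi^2Tg+O(\bar\varphi^2Tk^{-22}).
\]
\end{lemma}

\paragraph{\bf Step 2. Construct the semi-random profile.}
Let $M=k^{\lceil1000/\eps\rceil}$, and create $\rho_vM$ alternatives of each type $v$. Then $m=(3+k\rho)M$ is polynomial in $k$, and $m^\eps\ge k^{1000}$. With $n=n(m)$ and $\delta=\delta(m)$, put
\[
\sigma=\lceil\sqrt n\rceil,\qquad\delta'=\min\{\delta,1/\sigma\},\qquad L=k^{-120}\delta'n,\qquad\kappa=L/\sigma .
\]
The hypotheses of the theorem give
\begin{equation}\label{eq:params}
\tfrac12k^{500}\le\delta'n\le\sqrt n,\qquad \tfrac12k^{380}m^{-1/3}\le\kappa\le k^{-120}.
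\end{equation}

We define a distribution $\mathcal D$ over rankings by McGarvey's method. For an ordered pair of types $(u,v)$, let $O_u$, $O_v$ and $O'$ be fixed orders of the alternatives of type $u$, of type $v$, and of all other types. Consider the two rankings
\[
O_u\succ O_v\succ O'\qquad\text{and}\qquad \mathrm{rev}(O')\succ\mathrm{rev}(O_u)\succ\mathrm{rev}(O_v).
\]
Both put type $u$ above type $v$, and they disagree on every other pair. The distribution $\mathcal D$ selects $(u,v)$ with probability $k^{-120}\max\{Q_{uv},0\}$, and then one of these two rankings by a fair coin. With the remaining probability it selects a fixed ranking or its reverse by a fair coin. Its expected margin matrix is $k^{-120}\widehat Q$.

The adversary draws each $R_i$ independently, from $\mathcal D$ with probability $\delta'/\delta$ and uniformly otherwise. The votes are then independent, and each comes from $\mathcal D$ with probability $\delta'$ and is uniform otherwise. By averaging over $R_1,\dots,R_n$, the guarantee of \alg{} holds on this distribution for every fixed $t$.

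The reduction samples this mixture itself, generating the $N$ uniform votes as in Section~\ref{sec:model}. So it knows the vector $s$ in~\eqref{eq:decomp}. The other votes satisfy $\E G=L\widehat Q$. Define
\[
z_a=-s_a/L,\qquad Z_{ab}=z_b-z_a+\widehat Q_{ab},\qquad Y=X-LZ,\qquad V=\val_X(R_s).
\]
By~\eqref{eq:decomp}, $Y=W+(G-\E G)$.

\paragraph{\bf Step 3. Test the sample.}
Let
\[
\bar\varphi=\kappa M,\qquad J=\bigl\lceil\lceil\log_2k\rceil/(\kappa T)\bigr\rceil,\qquad\zeta=k^{-26}\kappa,\qquad h=\lceil\zeta\sqrt n\rceil .
\]
Note that $JT=O(\kappa^{-1}\log k)$. For $-J\le p<J$, \emph{window} $p$ is the interval $[pT,(p+1)T)$. Let $\varphi_p$ be the number of alternatives of type $\sA$ with $z_a$ in window $p$, divided by $T$. Put $S=T\sum_p\varphi_p^2$. The reduction runs three tests.
\begin{enumerate}
\item[(T1)] Every $z_a$ lies in a window.
\item[(T2)] For every $p$, we have $\varphi_p\le\bar\varphi$, and the number of alternatives of each type $v$ in each cell of window $p$ is within $\theta^2\rho_v\bar\varphi$ of $\theta\rho_v\varphi_p$.
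\item[(T3)] $\err(Y,s,h)\le k^{-50}L\kappa M^2$.
\end{enumerate}
The next claim is deterministic. It holds for any profile and any vector $s$, with $Y=X-LZ$.

\begin{claim}\label{claim:sound}
If the tests pass, then $\opt(X)=V+LS\,(g+o(k^{-21}))$.
\end{claim}
\begin{proof}
By (T1), $T\sum_p\varphi_p=M$. Cauchy--Schwarz gives $S\ge M^2/(2JT)=\Omega(\kappa M^2/\log k)$. It therefore suffices to prove $\opt(X)-V=LSg+O(k^{-22}L\kappa M^2\log k)$. By (T2), every unit interval contains $O(\bar\varphi)$ alternatives.

Let $\gain(R)=\val_Z(R)-\val_Z(R_s)$, and let $\gain^*\ge0$ be its maximum. Only inverted pairs contribute to $\gain(R)$, and each contributes at most $2k^3-2|z_a-z_b|$. So pairs from different windows contribute at most $O(J\cdot(k^3\bar\varphi)^2\cdot k^3)=O(J\bar\varphi^2Tk^{-22})$ in total. They contribute nothing if we concatenate optimal rankings of the windows. Applying Lemma~\ref{lem:window} to each window gives
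\begin{equation}\label{eq:gain}
\gain^*=Sg+O(JT\bar\varphi^2k^{-22})=Sg+O(k^{-22}\kappa M^2\log k).
\end{equation}

It remains to add $Y$. There are $O(k^3\kappa M^2)$ pairs with $|z_a-z_b|\le2k^3$. Hence
\[
\gain(R)\le-\sum_{\text{inverted}}|z_a-z_b|+\sum_{\{a,b\}}\max\{2k^3-|z_a-z_b|,0\}\le-\frac{\loss_s(R)}{2L}+O(k^6\kappa M^2).
\]
We insert the resulting bound on $\loss_s(R)$ into Lemma~\ref{lem:cert}, with $\eta=k^{-28}$. By (T3), every $R$ satisfies
\[
|\val_X(R)-V-L\,\gain(R)|\le-2\eta L\,\gain(R)+O(k^{-22}L\kappa M^2).
\]
Since $(1-2\eta)\gain(R)\le\gain^*$, this gives $\opt(X)-V\le L\,\gain^*+O(k^{-22}L\kappa M^2)$. A ranking with $\gain(R)=\gain^*\ge0$ gives the matching lower bound. Now apply~\eqref{eq:gain}.
\end{proof}

\begin{claim}\label{claim:typical}
Let $S_0=c_0LM^2/\sqrt{2n}=\Theta(\kappa M^2)$. With probability $1-o(1)$, the tests pass, $S=S_0(1+o(k^{-21}))$, and $V$ lies in a fixed interval of length
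\[
D=O\bigl(k\,(m^{3/2}\sqrt n+m^2\sqrt{\delta'})\bigr).
\]
\end{claim}
\begin{proof}
By Bernstein's inequality and~\eqref{eq:params}, with probability $1-o(1)$ both $|N-\E N|$ and $\|G-\E G\|_\infty$ are at most $k\sqrt{\delta'n}$. Condition on any such outcome of the votes from $\mathcal D$. Then $n-N\le2\sqrt n$.

By~\eqref{eq:params}, $\zeta\ge m^{-1/3}+n^{-1/2}$ and $h\ge\frac12k^{-146}\delta'n\ge\|Y-W\|_\infty$. With probability $1-o(1)$, Lemma~\ref{lem:typical} gives $\err(Y,s,h)=\tO(k^{-52}L\kappa M^2)$, which implies (T3). By Hoeffding's inequality, (T1) fails with probability at most $2m\exp(-(\log_2k)^2/2)=o(1)$.

The positions $z_a$ are independent with density $f(z)=Lf_N(Lz)$. By~\eqref{eq:density}, $f\le0.8\kappa$ and $f$ is $O(\kappa^2)$-Lipschitz. The expected number of alternatives of type $v$ in a cell of window $p$ is thus $\theta\rho_vM(f(pT)+O(\kappa^2T))$, where $\kappa T=o(\theta)$. There are polynomially many such counts. With probability $1-o(1)$ they are all within $\sqrt m\log m$ of their means, and $\sqrt m\log m=o(\theta^2\rho\bar\varphi)$ by~\eqref{eq:params}. Each count is then $\theta\rho_v(Mf(pT)+o(\theta\bar\varphi))$. So $\varphi_p=Mf(pT)+o(\theta\bar\varphi)$, and (T2) holds.

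We next compare $S$ with an integral. The mass of $f$ outside the windows is smaller than any fixed power of $1/k$, so
\[
S=M^2\int f^2+O(\theta\kappa M^2\log k).
\]
Moreover, $M^2\int f^2=M^2Lf_{2N}(0)=S_0(1+O(n^{-1/2}))$. This proves the estimate for $S$.

Finally, Lemma~\ref{lem:fluct} and Chebyshev's inequality give, with probability $1-o(1)$,
\[
V=c_1\tbinom m2\sqrt N+O(m^2n^{-1/2}+km^{3/2}\sqrt n).
\]
Here $\sqrt N=\sqrt{(1-\delta')n}+O(k\sqrt{\delta'})$ and $n^{-1/2}\le\sqrt{\delta'}$. The resulting interval does not depend on the conditioning.
\end{proof}

\paragraph{\bf Step 4. Use \alg{} to decide whether $\opt(H)\ge q$.}
Define
\[
\Delta=k^{-21}LS,\qquad\tau=V+LS(1+k^{-11})+\Delta\,(q-\tfrac12).
\]
If the tests pass, Claim~\ref{claim:sound} says that $\opt(X)=\tau+\Delta(\opt(H)-q+\frac12+o(1))$. Call an integer $t$ \emph{safe} if $|t^*-\tau|\le\Delta/4$. For safe $t$, the pair $(P,t)$ is a YES instance if and only if $\opt(H)\ge q$. Hence Algorithm~\ref{alg:red} never gives a wrong answer.

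\begin{algorithm}[ht]
\caption{Zero-error algorithm for feedback arc set}\label{alg:red}
{\bf Input}: An instance $(H,q)$ and \alg{} for \ks{}
\begin{algorithmic}[1]
\STATE Sample $P$ and $s$ as in Step 2.
\STATE If one of (T1)--(T3) fails, return ``Failure''.
\STATE Run \alg{} on $(P,t)$ for every safe $t$.
\STATE If some run returns YES or NO, return that answer. Otherwise return ``Failure''.
\end{algorithmic}
\end{algorithm}

There are polynomially many safe targets. All random numbers can be truncated to polynomially many bits. This does not affect Claim~\ref{claim:sound}, and Lemma~\ref{lem:typical} allows for the perturbation of $s$. With probability $1-o(1)$ it changes no vote, no comparison of scores, and no cell count. So the algorithm runs in polynomial time.

The safe targets depend on $P$, whereas the guarantee of \alg{} concerns fixed targets. Let
\[
\Delta_0=k^{-21}LS_0=\Theta\bigl(k^{-261}\delta'^2n^{3/2}m^2\bigr),
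\]
which tends to infinity. On the event of Claim~\ref{claim:typical}, $\Delta=(1+o(1))\Delta_0$, and $\tau$ is within $o(\Delta_0)$ of a fixed interval of length $D$. Split that interval into $K=\lceil5D/\Delta_0\rceil$ equal parts. For each part, fix an integer $t$ with $t^*$ within $1$ of its midpoint. These $K$ targets do not depend on the sample, and with probability $1-o(1)$ the tests pass and one of the targets is safe. By a union bound, Algorithm~\ref{alg:red} fails with probability at most
\begin{equation}\label{eq:fail}
K\min\{1-\eps,\ m^{-\eps}\Phi\}+o(1).
\end{equation}
Since $\delta'^2n\sqrt m\ge\min\{\Phi,\sqrt m/4\}$, we get from~\eqref{eq:params} that
\[
\frac D{\Delta_0}=O(k^{262})\left(\frac1{\delta'^2n\sqrt m}+\frac1{(\delta'n)^{3/2}}\right)\le O\!\left(\frac{k^{262}}\Phi\right)+o(1).
\]
If $K=1$, then~\eqref{eq:fail} is at most $1-\eps+o(1)$. If $K\ge2$, then $K=O(k^{262}/\Phi)$, and~\eqref{eq:fail} is $O(k^{262}m^{-\eps})+o(1)=o(1)$. In both cases the algorithm answers with constant probability. Therefore NP $=$ ZPP.
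\end{proof}

The same construction applies to the search problem studied in~\cite{XZ21}.

\begin{corollary}
Let $\eps$, $n$ and $\delta$ satisfy the hypotheses of Theorem~\ref{thm:hard}. Unless {\sc NP} $=$ {\sc RP}, no polynomial-time algorithm outputs a Kemeny ranking with probability at least $\eps$ under $(1-\delta)$-IC for all large $m$ and all $R_1,\dots,R_n$.
\end{corollary}
\begin{proof}
Sample $P$ as above. Accept if the tests pass and the returned ranking $R$ has $\val_X(R)\ge\tau$. By Claims~\ref{claim:sound} and~\ref{claim:typical}, we never accept when $\opt(H)<q$, and otherwise we accept with probability at least $\eps-o(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gadget}}\label{sec:gadget}
\paragraph{\bf A sum-of-squares identity.}
For distinct types $u,v,w$, define the \emph{penalty}
\[
\Pi_{uvw}=\int(\gamma_v-\gamma_w)^2\,d\gamma_u+\int(\gamma_u-\gamma_w-1)^2\,d\gamma_v+\int(\gamma_u-\gamma_v)^2\,d\gamma_w\ \ge0 .
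\]
It vanishes if $u,v,w$ take turns, in this order, to advance by one unit. Integration by parts gives
\[
c_{uv}=\int\gamma_u^2\,d\gamma_v+\int\gamma_v^2\,d\gamma_u-\tfrac23T^3 .
\]
We also have $\int d(\gamma_u\gamma_v\gamma_w)=T^3$ and $\int(\gamma_u-\gamma_w)\,d\gamma_v=a_{uv}+a_{vw}$. Expanding the squares therefore yields
\begin{equation}\label{eq:sos}
T-\Pi_{uvw}=2a_{uv}+2a_{vw}-c_{uv}-c_{vw}-c_{uw}.
\end{equation}
Take~\eqref{eq:sos} with weight $1-k\rho/2$ for $\sA\sB\sC$, and with weight $\rho/2$ for each of $v\sA\sB$, $v\sA\sC$ and $v\sB\sC$, where $v\in[k]$. By the choice of $Q$, the right-hand sides add up to exactly the terms of $\Gamma$ that involve a heavy type. Thus
\begin{equation}\label{eq:Gamma}
\begin{split}
\Gamma(\gamma)={}&(1+k\rho)T-\Bigl(1-\frac{k\rho}2\Bigr)\Pi_{\sA\sB\sC}-\frac\rho2\sum_{v\in[k]}(\Pi_{v\sA\sB}+\Pi_{v\sA\sC}+\Pi_{v\sB\sC})\\
&+\rho^2\sum_{1\le u<v\le k}(2k^3H_{uv}a_{uv}-c_{uv}).
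\end{split}
\end{equation}

\paragraph{\bf The lower bound.}
Repeat the following round $T$ times. Advance the light types by one unit each, in an optimal order for $H$. Then advance $\sA$, $\sB$ and $\sC$ by one unit each. All penalties in~\eqref{eq:Gamma} vanish. If $u$ moves before $v$, then $a_{uv}=T/2$ and $c_{uv}=T/3$. Hence $\Gamma(\gamma)=Tg-\rho^2\binom k2T/3$, as required.

\paragraph{\bf The upper bound.}
Fix any staircase, and let $\Pi=\Pi_{\sA\sB\sC}+\sum_{v\in[k]}\Pi_{v\sA\sB}$. We will show that
\begin{equation}\label{eq:light}
\sum_{1\le u<v\le k}2H_{uv}a_{uv}\le T\,\opt(H)+O(T/k+k^8\Pi).
\end{equation}
Then~\eqref{eq:Gamma} gives $\Gamma(\gamma)\le Tg+O(Tk^{-22})+(O(k^{-13})-\frac12k^{-12})\Pi$, which proves the lemma.

Let $\eta=k^{-3}$. For $x\in(0,\eta)$, cut the path at the points where $\gamma_\sB\in x+\eta\mathbb Z$. For all but finitely many $x$, each of these values in $(0,T)$ is taken at a single point. Include the two ends of the path as cut points. Let $e_j$ be the value of $\max_{v\in[k]}|\gamma_v-\gamma_\sA|$ at the $j$th cut point, so that $e_j=0$ at both ends. Since $\sum_v\int(\gamma_v-\gamma_\sA)^2\,d\gamma_\sB\le\Pi$, averaging gives an $x$ with $\sum_je_j^2\le\Pi/\eta$. Fix this $x$.

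Let \emph{segment} $j$ be the part of the path between cut points $j$ and $j+1$. Let $d_j$ be the increase of $\gamma_\sA$ on it, and let $\bar e_j=e_j+e_{j+1}$. Then
\begin{equation}\label{eq:sync}
\sum_jd_j=T,\qquad\sum_j\bar e_j^{\,2}\le4\Pi/\eta .
\end{equation}
Every light type advances by $d_j\pm\bar e_j$ on segment $j$. The next claim says that when $\Pi$ is small, these advances are not much longer than one unit on average.

\begin{claim}\label{claim:period}
$\sum_jd_j^2\le T+O(\eta T+\Pi/\eta)$.
\end{claim}
\begin{proof}
Let $r_{uv}\ge0$ be defined by $r_{uv}^2=c_{uv}-a_{uv}+T/4$. This is the norm of $\gamma_u-\gamma_v-\frac12$ in both $L^2(d\gamma_u)$ and $L^2(d\gamma_v)$. The three integrals in $\Pi_{\sA\sB\sC}$ are each at most $\Pi$. By the triangle inequality in $L^2(d\gamma_\sA)$ and in $L^2(d\gamma_\sC)$,
\[
|r_{\sA\sB}-r_{\sA\sC}|\le\sqrt\Pi,\qquad|r_{\sA\sC}-r_{\sB\sC}|\le\sqrt\Pi .
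\]
By Cauchy--Schwarz, each of $a_{\sA\sB}-a_{\sA\sC}$, $a_{\sB\sC}-a_{\sA\sC}$ and $a_{\sA\sB}+a_{\sB\sC}-T$ is at most $\sqrt{T\Pi}$. Adding these three bounds and using~\eqref{eq:sos}, we obtain
\[
r_{\sA\sB}^2+r_{\sB\sC}^2+r_{\sA\sC}^2=\Pi_{\sA\sB\sC}-\frac T4+a_{\sA\sB}+a_{\sB\sC}-a_{\sA\sC}\le\frac T4+\frac32\sqrt{T\Pi}+\Pi\le\Bigl(\frac{\sqrt T}2+2\sqrt\Pi\Bigr)^2 .
\]
The three norms differ by at most $2\sqrt\Pi$, so $r_{\sA\sB}\le\sqrt{T/12}+4\sqrt\Pi$.

On segment $j$, the coordinate $\gamma_\sB$ stays within $\eta/2$ of a constant $b_j$. The integral of $(\gamma_\sA-b_j-\frac12)^2\,d\gamma_\sA$ over the segment is at least $d_j^3/12$. The triangle inequality in $L^2(d\gamma_\sA)$ gives $(\sum_jd_j^3/12)^{1/2}\le r_{\sA\sB}+\eta\sqrt T/2$. By Cauchy--Schwarz,
\[
\sum_jd_j^2\le\Bigl(T\sum_jd_j^3\Bigr)^{1/2}\le(1+2\eta)T+14\sqrt{T\Pi}.
\]
The claim follows from $\sqrt{T\Pi}\le\eta T+\Pi/\eta$.
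\end{proof}

Now fix a segment $j$. For a light type $v$, write $\gamma_v=\gamma_v^0+\xi_v$ on this segment, where $\xi_v$ grows from $0$ to $d_{jv}$. Recall that $|d_{jv}-d_j|\le\bar e_j$. The contribution of the segment to $2a_{uv}=\int(\gamma_u-\gamma_v)(d\gamma_u+d\gamma_v)$ is
\[
(\gamma_u^0-\gamma_v^0)(d_{ju}+d_{jv})+\tfrac12(d_{ju}^2-d_{jv}^2)+\int(\xi_u\,d\xi_v-\xi_v\,d\xi_u).
\]
The first two terms are $O(\bar e_j(d_j+\bar e_j))$.

To handle the third, choose independently for each light $v$ a uniform point of the part of the segment where $\gamma_v$ increases. Rank the light types in the order in which the path visits these points, and put the types with $d_{jv}=0$ last. For this random ranking, $\int\xi_u\,d\xi_v=d_{ju}d_{jv}\Pr[u\succ v]$. So the third term equals
\[
d_j^2\,\bigl(\Pr[u\succ v]-\Pr[v\succ u]\bigr)+O(\bar e_j(d_j+\bar e_j)).
\]
The expectation of $\val_H$ on the random ranking is at most $\opt(H)$. Summing over pairs and segments, and using $\bar e_jd_j\le\eta d_j^2+\bar e_j^{\,2}/\eta$, we get
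\[
\sum_{u<v}2H_{uv}a_{uv}\le\bigl(\opt(H)+O(k^2\eta)\bigr)\sum_jd_j^2+O(k^2/\eta)\sum_j\bar e_j^{\,2}.
\]
We have $0\le\opt(H)\le k^2$. By Claim~\ref{claim:period} and~\eqref{eq:sync}, the right-hand side is at most $T\,\opt(H)+O(k^2\eta T+k^2\Pi/\eta^2)$. This is~\eqref{eq:light}.\qed

\section{Semi-Random Easiness of \ks{}}\label{sec:easy}
We now show that the exponent in Theorem~\ref{thm:hard} cannot be improved. The algorithm certifies that the Borda ranking is within a small additive error of the optimum. It fails only if the target falls within this error. When the error is smaller than the fluctuations of the Kemeny score, a fixed target rarely does so.

\begin{theorem}[\bf Semi-random easiness of \ks{}]\label{thm:easy}
There is a deterministic polynomial-time errorless algorithm for \ks{} whose failure probability at every $(m,n,\delta)$ is
\[
\tO\bigl(\delta^2n\sqrt m+\sqrt m/n+m^{-1/6}\bigr).
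\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Certified Borda ranking}\label{alg:borda}
{\bf Input}: A profile with margin matrix $X$, and a target $t$
\begin{algorithmic}[1]
\STATE Compute $y_a=\frac1m\sum_bX_{ab}$ for every alternative $a$.
\STATE Compute $\err^*=\min_{h\in\{1,\dots,n\}}\err(X-\nabla y,y,h)$.
\STATE If $\val_X(R_y)\ge t^*$, return YES.
\STATE If $\val_X(R_y)+\err^*<t^*$, return NO. Otherwise return ``Failure''.
\end{algorithmic}
\end{algorithm}

\begin{proof}
For any $y$ and $h$, Lemma~\ref{lem:cert} with $\eta=1$ and $Y=X-\nabla y$ gives
\begin{equation}\label{eq:sandwich}
0\le\opt(X)-\val_X(R_y)\le\err(X-\nabla y,y,h).
\end{equation}
So Algorithm~\ref{alg:borda} is errorless, and it fails only if $|\opt(X)-t^*|\le\err^*$.

We may assume that $m$ is large, $n\ge\sqrt m$ and $\delta^2n\sqrt m\le1$, since otherwise the bound is trivial. Then $\delta\le m^{-1/2}$. With probability $1-O(1/m)$, the number $N$ of resampled votes satisfies $n-N\le2\delta n+\log^2m\le n/2$. Condition on any such set of resampled votes. Put
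\[
\zeta=m^{-1/3}+n^{-1/2}+\delta\sqrt n,\qquad h=\lceil\zeta\sqrt n\rceil .
\]
Then $1+\delta n\le h\le n$, and $\|G\|_\infty\le n-N=\tO(h)$.

By~\eqref{eq:decomp}, the vector computed by the algorithm satisfies
\[
y_a=s_a-\frac1m\sum_bs_b+\frac1m\sum_bW_{ab}+\frac1m\sum_bG_{ab}.
\]
Given $(u_{ia})_i$, the sum $\sum_bW_{ab}$ has $N(m-1)$ independent centered terms in $[-1,1]$. So with probability $1-O(1/m)$, the third term is $\tO(\sqrt{n/m})$ for every $a$. Hence $\|\nabla y-\nabla s\|_\infty=\tO(h)$.

We apply Lemma~\ref{lem:typical} to $(y,X-\nabla y)$ and to $(s,X-\nabla s)$, and use~\eqref{eq:sandwich}. With probability $1-O(1/m)$, both $\err^*$ and $\opt(X)-\val_X(R_s)$ are at most $D=\zeta^2m^2\sqrt n\,\log^{C}m$, for an absolute constant $C$. Failure then implies $|U+U'-t^*|\le2D$. By Lemma~\ref{lem:fluct}(a) and (c),
\[
\Pr[\,|U'|>D\,]=\tO\Bigl(\frac1{\zeta^2m}\Bigr)=\tO(m^{-1/3}),\qquad\Pr[\,|U-t^*|\le3D\,]=\tO(\zeta^2\sqrt m).
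\]
The theorem follows because $\zeta^2\le3(m^{-2/3}+1/n+\delta^2n)$.
\end{proof}

\begin{corollary}[\bf The threshold]
Fix $\eps>0$. Let $n(m)$ and $\delta(m)$ be computable in time polynomial in $m$, with $n$ polynomially bounded and $n\ge m^{1/2+\eps}$.
\begin{itemize}
\item If $\delta^2n\le m^{-1/2-\eps}$, then some polynomial-time errorless algorithm has failure probability $o(1)$.
\item If $\delta^2n\ge m^{-1/2+\eps}$, then no polynomial-time errorless algorithm has failure probability bounded away from $1$, unless {\sc NP} $=$ {\sc ZPP}.
\end{itemize}
\end{corollary}
\begin{proof}
The first part follows from Theorem~\ref{thm:easy}. In the second, $(\delta n)^2=\delta^2n\cdot n\ge m^{2\eps}$ and $\Phi\ge m^\eps$. So Theorem~\ref{thm:hard} applies with every small enough constant $\eps'$ in place of $\eps$, and it excludes failure probability $1-\eps'$.
\end{proof}

\section{Conclusion}
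For errorless algorithms, fixed targets and polynomial electorates with $n\ge m^{1/2+\eps}$, the hardness of \ks{} under $(1-\delta)$-IC sets in at $\delta^2n\approx m^{-1/2}$, assuming NP $\ne$ ZPP. The exponent comes from comparing two quantities. When $\delta^2n\le1$, the adversary can hide an NP-hard term of order about $\delta^2n^{3/2}m^2$ in the Kemeny score, and the score fluctuates by about $m^{3/2}\sqrt n$.

Several questions remain. We do not know the best failure probability when $\delta^2n\le m^{-2/3}$, and in particular whether $1/m$ is attainable under Impartial Culture. Our algorithm gives no guarantee for $n\le\sqrt m$. It would also be interesting to find the corresponding threshold for the Slater rule.

\clearpage
\appendix

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
Let $I,I'$ be sets of alternatives and $R$ a ranking. Let $F=\{(a,b)\in I\times I':b\succ_Ra\}$. We first show that
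\begin{equation}\label{eq:ferrers}
\Bigl|\sum_{(a,b)\in F}Y_{ab}\Bigr|\le\ell\,\|Y_{I,I'}\|\sqrt{|F|}.
\end{equation}
Number the positions of $R$ from the top, starting at $0$, using $\lceil\log_2m\rceil$ bits. Classify the pairs in $F$ by the first bit in which their positions differ. For a fixed bit, the pairs form rectangles indexed by the common prefix $j$. Rectangle $j$ consists of the $x_j$ elements of $I$ with prefix $j$ and next bit $1$, and the $x'_j$ elements of $I'$ with prefix $j$ and next bit $0$. The sum of $Y$ over it has absolute value at most $\|Y_{I,I'}\|(x_jx'_j)^{1/2}$.

Let $\bar x_j=\sum_{i\le j}x'_i$. Then $\sum_jx_j\bar x_j\le|F|$. Also $\sum_{j:x'_j>0}x'_j/\bar x_j\le1+\ln m$, by comparison with the harmonic series. Cauchy--Schwarz gives $\sum_j(x_jx'_j)^{1/2}\le\sqrt{|F|(1+\ln m)}$. Summing over the bits proves~\eqref{eq:ferrers}.

We now split $\val_Y(R)-\val_Y(R_y)$ according to the blocks containing each pair.

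\paragraph{Case 1: the same block.} Applying~\eqref{eq:ferrers} to $R$ and to $R_y$, block $I_p$ contributes at most $2\ell\beta|I_p|$ in absolute value. The total is at most $2\ell\beta m$.

\paragraph{Case 2: adjacent blocks.} For $p>p'$, let $F_{pp'}$ be the set of inverted pairs in $I_p\times I_{p'}$. These two blocks contribute $-2\sum_{F_{pp'}}Y_{ab}$, which is at most $2\ell\beta|F_{pp'}|^{1/2}$ in absolute value. For $p=p'+1$ we bound this by $\ell\beta(|I_p|+|I_{p'}|)$. The total is at most $2\ell\beta m$.

\paragraph{Case 3: distant blocks.} Let $j=p-p'-1\ge1$. Each pair in $F_{pp'}$ adds at least $2jh$ to $\loss_y(R)$, and
\[
2\ell\beta|F_{pp'}|^{1/2}\le2\eta jh|F_{pp'}|+\frac{\ell^2\beta^2}{2\eta jh}.
\]
Sum over pairs of nonempty blocks. The first terms add up to at most $\eta\,\loss_y(R)$. For each $p$, the values of $1/j$ add up to at most $1+\ln m\le\ell$. So the second terms add up to at most $\ell^3r\beta^2/(\eta h)$. The three cases together prove the lemma.\qed

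\section{Proof of Lemma~\ref{lem:typical}}\label{app:typical}
The blocks are not independent of $W$, so we bound all submatrices at once. We claim that with probability $1-O(1/m)$, for all $w\le m$ and all $I,I'$ of size at most $w$,
\begin{equation}\label{eq:norm}
\|W_{I,I'}\|=O\bigl(\sqrt{nw\log m}+w\log m\bigr).
\end{equation}
Fix unit vectors $x,x'\in\mathbb R^m$, and let $\lambda_{ab}=x_ax'_b-x_bx'_a$. Lagrange's identity gives $\sum_{a<b}\lambda_{ab}^2\le1$. The number $x^{\top}Wx'$ is a sum of $N$ independent copies of
\[
\Xi=\sum_b\sum_{a<b}\lambda_{ab}\,\psi(u_{1a},u_{1b}).
\]
Martingale differences $\xi_j$ satisfy $\|\sum_j\xi_j\|_p^2\le(p-1)\sum_j\|\xi_j\|_p^2$ for $p\ge2$~\cite{Rio}. The terms of the outer sum are martingale differences. So are the terms of each inner sum, if $u_{1b}$ is revealed first. Two applications give $\|\Xi\|_p\le p-1$. Thus $\Xi$ is centered and subexponential with an absolute constant. By Bernstein's inequality, $|x^\top Wx'|=O(\sqrt{n\nu}+\nu)$ with probability at least $1-2e^{-\nu}$.

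For $|I|=|I'|=w$, take $\frac14$-nets of size at most $9^w$ in the unit spheres of $\mathbb R^I$ and $\mathbb R^{I'}$. The norm $\|W_{I,I'}\|$ is at most twice the maximum of $|x^\top Wx'|$ over the nets. There are at most $(9m)^{2w}$ choices of sets and net points. A union bound, with $\nu$ a large constant times $w\log m$, proves~\eqref{eq:norm}.

With probability $1-O(1/m)$ we also have $\max_a|s_a|=\tO(\sqrt n)$. This range meets $\tO(1/\zeta)$ intervals $[ph,(p+1)h)$. Since $h\le2\zeta\sqrt n$, each interval has probability $O(\zeta)$ by~\eqref{eq:density}. Since $\zeta m\ge m^{2/3}$, a Chernoff bound shows that with probability $1-O(1/m)$ each of them contains $O(\zeta m)$ scores.

Assume these events, and let $y,Y,\Lambda$ be as in the lemma. Then $y$ has $r=\tO(\Lambda/\zeta)$ nonempty blocks, each of size at most $w=O(\Lambda\zeta m)$. By~\eqref{eq:norm},
\[
\beta=\tO\bigl(\sqrt{nw}+w+\Lambda hw\bigr)=\tO(\Lambda^2\zeta^2m\sqrt n).
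\]
Here we used $\sqrt{\zeta m}\le\zeta^2m$, which holds because $\zeta\ge m^{-1/3}$. Substituting the bounds on $r$ and $\beta$ into the definition of $\err$ completes the proof.\qed

\section{Proof of Lemma~\ref{lem:fluct}}\label{app:fluct}
Let $u_a=(u_{ia})_{i\le N}$. Almost surely,
\[
U'=\sum_{a<b}G_{ab}\sgn(s_a-s_b),\qquad U=\sum_{a<b}\chi(u_a,u_b),
\]
where $\chi(u_a,u_b)=\sgn(s_a-s_b)\sum_i\sgn(u_{ia}-u_{ib})$. The kernel $\chi$ is symmetric, and $|\chi|$ is the absolute value of a sum of $N$ independent signs. So $\E\chi^2=N$ and $\E\chi^4\le3N^2$.

\paragraph{Part (a).} Each term of $U'$ has mean zero. In both sums, terms for disjoint pairs are independent. At most $m^3$ ordered pairs of terms share an alternative. The variance bounds follow, using $\|G\|_\infty\le n-N$.

\paragraph{Part (b).} Let $\xi=2(u_{1a}-u_{1b})$ and $\xi'=s_a-s_b-\xi$. These are independent, and $\xi'$ has the symmetric density $f_{2N-2}$. By symmetry among the votes and by~\eqref{eq:density},
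\[
\E\chi=N\,\E[\sgn(\xi)\sgn(\xi+\xi')]=N\Pr[\,|\xi'|<|\xi|\,]=N\bigl(2\,\E|\xi|\,f_{2N-2}(0)+O(N^{-3/2})\bigr).
\]
This equals $c_1\sqrt N+O(N^{-1/2})$.

\paragraph{Part (c).} Let $\varsigma^2=\Var\E[\chi\mid u_a]$. The Berry--Esseen theorem for $U$-statistics~\cite{CJ} states that, if $\varsigma>0$, the Kolmogorov distance between $(U-\E U)/\sqrt{\Var U}$ and a standard normal variable is $O(\E|\chi-\E\chi|^3\varsigma^{-3}m^{-1/2})$, with an absolute constant. Hoeffding's decomposition gives $\Var U\ge m(m-1)^2\varsigma^2$. It therefore suffices to prove $\varsigma^2=\Omega(N)$.

We have $\chi=|s_a-s_b|+\sgn(s_a-s_b)W_{ab}$. The variables $s_a$, $s_b$ and $W_{ab}$ are uncorrelated. By the central limit theorem, $N^{-1/2}(s_a,s_b,W_{ab})$ converges in distribution to a triple $(Z_1,Z_2,Z_3)$ of independent centered normal variables, with $\Var Z_1=\Var Z_2=1/3$. Each moment of the normalized triple is bounded uniformly in $N$. Hence
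\[
\Cov\bigl(\chi/\sqrt N,\ s_a^2/N\bigr)\longrightarrow\Cov(|Z_1-Z_2|,Z_1^2)=\tfrac14\Cov\bigl(|Z_1-Z_2|,(Z_1-Z_2)^2\bigr)>0 .
\]
Since $s_a$ is a function of $u_a$, the left-hand side is $O(\varsigma/\sqrt N)$ by Cauchy--Schwarz. Thus $\varsigma^2=\Omega(N)$ for all large $N$.\qed

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
There are $O(\bar\varphi T)$ alternatives, and $\|Z\|_\infty=O(T)$. Call an error \emph{negligible} if it is $O(\bar\varphi^2\theta T^3)=O(\bar\varphi^2Tk^{-22})$. Let \emph{class} $(v,j)$ consist of the alternatives of type $v$ in the cell $[j\theta,(j+1)\theta)$.

\paragraph{Reduction to rankings of classes.}
In the matrix $Z$, replace each position by the midpoint of its cell. This changes the value of every ranking negligibly. Members of a class now have identical rows, and the entries between them are zero. Given a ranking, choose a uniformly random member of each nonempty class, and move the whole class to its place. This preserves the value in expectation. So some optimal ranking keeps every class contiguous.

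The original ranking $R_{-z}$ lists the cells in order. Making its classes contiguous within each cell affects $O((T/\theta)(\theta\bar\varphi)^2)$ pairs, which has a negligible effect. Call the resulting ranking of classes $R^0$.

The value of a ranking of classes is a quadratic form in the class sizes, with coefficients $O(T)$. Replace the size of each class $(v,j)$ by $\theta\rho_v\varphi$. The sizes change by $O(\theta\bar\varphi T)$ in total, so every value changes negligibly. The value of $R$ becomes $\varphi^2\Psi(R)$, where
\[
\Psi(R)=\sum_{(u,i)\succ_R(v,j)}\theta^2\rho_u\rho_v\bigl((j-i)\theta+Q_{uv}\bigr).
\]
It remains to show that $\max_R\Psi(R)-\Psi(R^0)=T(g+O(k^{-22}))$.

\paragraph{Reduction to staircases.}
Suppose that $(v,j)$ is ranked above $(v,i)$ with $i<j$, and exchange them. This increases the term for this pair. For every class between them, it increases the sum of the two affected terms. All other terms are unchanged. So an optimal ranking lists the classes of each type in increasing order.

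Such rankings correspond to staircases with corners in $(\theta\mathbb Z)^{k+3}$: reading from the top, class $(v,j)$ raises $\gamma_v$ from $j\theta$ to $(j+1)\theta$. Pairs of classes of the same type contribute the same amount for all these rankings. Two types $u\ne v$ contribute
\[
\rho_u\rho_v\int_0^T\!\!\int_0^T\sgn\bigl(\gamma_u[x']-x\bigr)\,(x'-x+Q_{uv})\,dx\,dx',
\]
where $\gamma_u[x']$ is the value of $\gamma_u$ when $\gamma_v$ passes $x'$. If $\gamma_u[x']$ were equal to $x'$, the double integral would be $T^3/3$. The difference is
\[
\int_0^T2\int_{x'}^{\gamma_u[x']}(x'-x+Q_{uv})\,dx\,dx'=2Q_{uv}a_{uv}-c_{uv}.
\]
Hence $\Psi(R)-\Gamma(\gamma)$ is the same for all these rankings.

The staircase of $R^0$ has $|\gamma_u-\gamma_v|\le\theta$ throughout, so its value of $\Gamma$ is $O(k^3\theta T)$. Since $1/\theta$ is an integer, every staircase with integer corners arises from a ranking of classes. Lemma~\ref{lem:gadget} now gives $\max_R\Psi(R)-\Psi(R^0)=T(g+O(k^{-22}))$.\qed

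\end{document}
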